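# Identifiability of Undirected Dynamical Networks Beyond Zero Forcing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linear networks with a known undirected graph, unknown positive edge weights and unknown diagonal entries. Their symmetric state matrix is known to be identifiable, for all parameter values, if the nodes that are both excited and measured form a zero forcing set. We prove a strictly weaker sufficient condition that can be checked in polynomial time. On some graphs with $n$ nodes it needs three nodes, where zero forcing needs at least $\lfloor n/12\rfloor$. On a $K$-dimensional grid with one measured face it needs $K$ inputs. On almost every regular graph of fixed degree at least three, it needs $O(\sqrt n\ln\ln n)$ suitably placed inputs and outputs, where zero forcing needs $\Omega(n)$. We also show that deciding identifiability exactly is coNP-hard.

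## I. Introduction

In many physical networks the wiring is documented, but the coupling strengths must be inferred from experiments. Since actuators and sensors are costly, one would like to read off from the graph which placements determine all parameters. Conditions of this kind are available for consensus networks with one input [1], for directed networks of transfer functions [2], and for diffusively coupled networks [3].

Our starting point is the paper of van Waarde, Tesi and Camlibel [4]. For symmetric state matrices with positive edge weights, they prove identifiability whenever the intersection of the input and output sets is a zero forcing set. Burgarth and Maruyama [5] had used the same condition for spin networks, and it also underlies the recent recovery of wave speeds by Moradifam and Waite [6]. Blåsten *et al.* [7] recover even the graph from boundary spectral data, under a condition on unique nearest points. To our knowledge, [4] gives the strongest graph condition so far for the present model on general graphs.

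That condition ignores nodes that are only excited or only measured, and on bounded-degree expanders it requires a constant fraction of all nodes. Our main contribution is a coloring process on *pairs* of nodes that contains zero forcing and overcomes both limitations. For example, fix $d\ge3$. Almost every $d$-regular graph is identifiable from $p$ suitably placed inputs and $q$ suitably placed outputs if
$$pq\ge Cn(\ln\ln n)^2,\qquad p,q\ge\ln^Cn,$$
where $C$ depends only on $d$. As in [4], identifiability holds for *all* admissible weights. Our condition is only sufficient, and we show that no polynomial-time condition is exact unless $\mathrm P=\mathrm{NP}$.

Several ingredients are borrowed. The relation between distances and Markov parameters is standard (see, e.g., [8]). Our rule R2 is in the spirit of the nearest points of [7], and R3 is the elimination step of [4]. The quartet identity in Section V comes from phylogenetics. Anandkumar, Hassidim and Kelner [9] applied it to shortest-path measurements in random graphs. Here it is also applied to longer walks, which become usable as parts of the network are identified.

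Section II collects definitions, and Section III formulates the problem. Section IV presents the new condition and the hardness result. Section V treats sparse networks, and Section VI concludes.

## II. Preliminaries

### A. Graph theory

Let $G=(V,E)$ be a simple undirected graph with $n$ nodes. We assume that $G$ is connected, since components can be treated separately. The set $V_u$ consists of $u$ and its neighbours. For $z\in V_u$ we call $uz$ a *link*. Thus a link is an edge or a *loop* $uu$.

A *walk* $P=z_0\cdots z_\ell$ has adjacent consecutive nodes, and its length is $|P|=\ell$. We write $P^{-1}$ for its reverse and $PQ$ for concatenation. A walk is *reduced* if it has no subwalk $xyx$. Repeatedly replacing $xyx$ by $x$ turns any walk into a unique reduced walk, its *reduction*. A walk of length at most $|P|+1$ whose reduction is $P$ must equal $P$. The union of two distinct reduced walks with the same ends contains a cycle.

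**Definition 1.** Let $T\subseteq V$. A walk $P$ is *$T$-isolated* if every other walk with the same ends and length at most $|P|+1$ avoids $T$.

This property passes to subwalks of $P$ and to subsets of $T$.

### B. Zero forcing sets

A node $u\in U$ *forces* $v$ if $v$ is its only neighbour outside $U$. Adding forced nodes for as long as possible yields the *derived set* $D(U)$. If $D(U)=V$, then $U$ is a *zero forcing set* [10].

### C. Dynamical networks

Let $\mathcal Q_p(G)$ consist of the real symmetric matrices $X$ with $X_{uv}>0$ on edges and $X_{uv}=0$ for all other $u\neq v$. The diagonal is free. Given input nodes $V_I$ and output nodes $V_O$, consider
$$\dot x=Xx+Mu,\qquad y=Nx,$$
where the columns of $M$ and $N^\top$ are the unit vectors indexed by $V_I$ and $V_O$.

Put $R(s)=(sI-X)^{-1}$ and $\Lambda_{uw}=(X^{\operatorname{dist}(u,w)})_{uw}$. The latter is a sum of products of edge weights along shortest paths. Hence
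$$R_{uw}=\Lambda_{uw}\,s^{-\operatorname{dist}(u,w)-1}\bigl(1+O(s^{-1})\bigr),\qquad \Lambda_{uw}>0. \tag{1}$$
Moreover,
$$sR_{uw}=I_{uw}+\sum_{z\in V_u}X_{uz}R_{zw}. \tag{2}$$

### D. Network identifiability

**Definition 2** ([4]). Let $G_S$ be an induced subgraph of $G$. The triple $(G_S;V_I;V_O)$ is *identifiable* if any two matrices in $\mathcal Q_p(G)$ with the same transfer matrix $NR(s)M$ agree on all links of $G_S$.

## III. Problem statement

Theorems 2 and 3 of [4] give identifiability when all nodes of $G_S$ lie in $D(V_I\cap V_O)$.

**Problem 1.** Find a weaker sufficient condition that depends only on the graph and the two node sets and can be checked efficiently. Quantify the resulting savings in inputs and outputs.

## IV. Main results

Our process colors unordered pairs $\{u,w\}$, with $u=w$ allowed. It also maintains a list of homogeneous linear equations in formal variables $\gamma_{uw}=\gamma_{wu}$ and $\theta_u$. For a walk $P=z_0\cdots z_\ell$, write
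$$\gamma(P)=\sum_{j=1}^{\ell}\gamma_{z_{j-1}z_j},\qquad \theta(P)=\sum_{j=0}^{\ell}\theta_{z_j}.$$

Initially, the black pairs are those $\{i,o\}$ with $i\in V_I$ and $o\in V_O$. The list contains $\gamma_{uu}=0$ for every $u$, and $\gamma_{uw}=0$ is included whenever $\{u,w\}$ is black. An edge $uz$ is *black* if the list implies $\gamma_{uz}=0$. A loop $uu$ is *black* if the list implies $\theta_u=0$. All other pairs and links are white. The rules are as follows.

- **R1.** Let $u\ne w$. If the list implies that $\gamma_{uz}+\gamma_{zw}$ has the same value for all neighbours $z$ of $u$ that are closer to $w$, equate $\gamma_{uw}$ with this value.
- **R2.** Let $\{u,w\}$ be black. Call $z\in V_u$ *open* if the link $uz$ or the pair $\{z,w\}$ is white. If one open node $z$ is strictly closer to $w$ than all other open nodes, add $\theta_u=0$ if $z=u$, and $\gamma_{uz}+\gamma_{zw}=0$ otherwise.
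- **R3.** If all links at $u$ are black and exactly one pair $\{z,w\}$ with $z\in V_u$ is white, color that pair black.
- **R4.** Let $T$ be the set of nodes incident with a white link. If the ends of a $T$-isolated walk $P$ form a black pair, add $\gamma(P)=0$ and $\theta(P)=0$.

Applying the rules until nothing new follows gives the *derived coloring*. The first lemma explains what the colors mean.

**Lemma 1.** Let $X,\bar X\in\mathcal Q_p(G)$ have the same transfer matrix, and substitute
$$\gamma_{uw}=\ln(\bar\Lambda_{uw}/\Lambda_{uw}),\qquad \theta_u=\bar X_{uu}-X_{uu}.$$
At every stage, all listed equations hold, and $R_{uw}=\bar R_{uw}$ for all black pairs.

*Proof.* By (1), $R_{uw}=\bar R_{uw}$ implies $\gamma_{uw}=0$. The claim therefore holds initially. We check that each rule preserves it, using $\Lambda_{uz}=X_{uz}$ on edges.

For R1, we have $\Lambda_{uw}=\sum_zX_{uz}\Lambda_{zw}$, summed over the neighbours closer to $w$. Passing to $\bar X$ multiplies every term by the same factor $e^{\gamma_{uz}+\gamma_{zw}}$.

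For R2, subtracting the two versions of (2) gives
$$\sum_{z\text{ open}}\bigl(\bar X_{uz}\bar R_{zw}-X_{uz}R_{zw}\bigr)=0.$$
Let $z$ be the closest open node. By (1), only its term contributes to the coefficient of $s^{-\operatorname{dist}(z,w)-1}$. Thus $\bar X_{uz}\bar\Lambda_{zw}=X_{uz}\Lambda_{zw}$. If $z\ne u$, take logarithms. If $z=u$, cancel $\bar\Lambda_{uw}=\Lambda_{uw}>0$.

For R3, the same subtraction shows that $\bar R_{zw}-R_{zw}$ vanishes after multiplication by $X_{uz}>0$ if $z\neq u$, or by $s-X_{uu}$ if $z=u$. Hence it is zero.

For R4, let $u,w$ be the ends of $P$, and let $x(Q)>0$ be the product of the edge weights along a walk $Q$. Expanding the matrix power gives
$$(X^k)_{uw}=\sum_{Q=z_0\cdots z_j}x(Q)\,h_{k-j}(X_{z_0z_0},\dots,X_{z_jz_j}).$$
The sum is over walks from $u$ to $w$ of length $j\le k$, and $h_m$ is the sum of all monomials of degree $m$. Walks that avoid $T$ contribute equally for $X$ and $\bar X$. Taking $k=|P|$ therefore gives $\bar x(P)=x(P)$, that is, $\gamma(P)=0$. Taking $k=|P|+1$ then gives $x(P)\theta(P)=0$. ∎

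Next, we show that the rules reproduce an ordinary force.

**Lemma 2.** Suppose that all pairs in $U\subseteq V$ are black. Then the rules make all links within $U$ black. If $u\in U$ forces $v$, they also make all pairs in $U\cup\{v\}$ black.

*Proof.* Edges within $U$ are black by definition. Loops become black by R4, applied to walks of length zero.

Apply R2 to $\{u,u\}$. Only $v$ can be open, so we obtain $2\gamma_{uv}=0$, unless $uv$ is black already. Now all links at $u$ are black. Rule R3 colors $\{v,w\}$ for each $w\in U$. One more application, with $w=v$, colors $\{v,v\}$. ∎

We can now state the main theorem.

**Theorem 3.** Let $G_S$ be an induced subgraph of $G$, and let $V_I,V_O\subseteq V$. If all links of $G_S$ are black in the derived coloring, then $(G_S;V_I;V_O)$ is identifiable. This condition can be checked in polynomial time, and it holds whenever all nodes of $G_S$ lie in $D(V_I\cap V_O)$.

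*Proof.* Identifiability follows from Lemma 1, and the last assertion follows by iterating Lemma 2.

Once a rule is applicable, it remains applicable until its conclusion holds. The outcome is therefore independent of the order of the steps. Each useful step colors a pair or increases the rank of the list, so there are $O(n^2)$ such steps.

Rules R1–R3 can be tested using distances and Gaussian elimination. Rule R4 gives new information only if $P$ is the unique shortest walk between its ends that meets $T$. Such a walk has length below $2n$. It can be found, and its isolation tested, by counting walks of each length in $G$ and in $G-T$. ∎

**Example 1.** Take three disjoint paths $a_{k1}\cdots a_{km}$, $k=1,2,3$. For each $t$, add a node $c_t$ adjacent to $a_{1t},a_{2t},a_{3t}$. Then $n=4m$. We claim that $V_I=V_O=\{a_{11},a_{21},a_{31}\}$ identifies the network.

Suppose that all pairs among the $a_{k\tau}$ with $\tau\le t$ and the $c_\tau$ with $\tau<t$ are black. The graph is bipartite, and the three walks $a_{kt}c_ta_{lt}$ with $k<l$ are $V$-isolated. The equations from R4 make all links at $c_t$ black. Rule R3 at $c_t$ then adds $c_t$ to our set, and Lemma 2 adds the nodes $a_{k,t+1}$. The claim follows by induction.

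In contrast, no node outside $\{c_{t-1},a_{1t},a_{2t},a_{3t},c_{t+1}\}$ has exactly one neighbour in this set. Every zero forcing set must therefore meet it. Taking $t=2,5,8,\dots$ shows that zero forcing needs at least $\lfloor n/12\rfloor$ nodes.

The next result exploits outputs that are not inputs.

**Theorem 4.** Let $G$ be the grid on $\prod_{k=1}^K\{0,\dots,m_k\}$, with all $m_k\ge1$. Let $V_O$ be the face $x_K=0$. Let $V_I$ consist of the $K$ corners $w_0=0$ and $w_k=m_ke_k$, $1\le k<K$. Then $(G;V_I;V_O)$ is identifiable.

*Proof.* Order the nodes first by $x_K$ and then by their coordinate sum. Call the nodes $x-e_k$ the *lower neighbours* of $x$. We prove by induction that the pairs $\{x,w_j\}$, the loop at $x$, and the edges to its lower neighbours become black. For $x=0$ this follows from the initial coloring and Lemma 2. Let $x\ne0$.

If $x_K>0$, put $y=x-e_K$. In R2 for $\{y,w_j\}$, only $x$ can be open. Hence $\gamma_{yx}+\gamma_{xw_j}=0$ for all $j$, so the $\gamma_{xw_j}$ have a common value $g$. If $x_K=0$, they have the common value $g=0$.

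Now let $y=x-e_k$ with $k<K$. The neighbours of $y$ closer to $w_k$ are $x$ and the nodes $y-e_l$ with $l\ne k$. The latter are not open, so R2 gives $\gamma_{yx}+\gamma_{xw_k}=0$.

Thus $\gamma_{yx}=-g$ for every lower neighbour $y$. Rule R1 for $x$ and $w_0$ yields $g=-g$, so these edges are black. If $x_K>0$, rule R3 at $x-e_K$ now colors all pairs $\{x,w_j\}$. Finally, R2 for $\{x,w_0\}$ colors the loop at $x$. ∎

**Remark 1.** Zero forcing requires $m$ inputs for the $m\times m$ grid and $n/2$ inputs for the hypercube [10]. Theorem 4 uses $2$ and $\log_2n$ inputs, respectively, with no additional outputs.

**Remark 2.** The proof of Theorem 4 in [4] recovers the Markov parameters $NX^kM$ from a network of identical higher-order systems, under a nondegeneracy condition on the node dynamics. Under that condition, our sufficient conditions carry over to those networks.

Unless $\mathrm P=\mathrm{NP}$, no efficient refinement of the rules is exact. The proof uses the connection between sign patterns and linear dependence studied by Klee, Ladner and Manber [11].

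**Theorem 5.** Deciding whether $(G;V_I;V_O)$ is identifiable is coNP-hard, even if $G$ is bipartite and $V_I=V_O$.

*Proof.* We reduce from set splitting, which is NP-complete [12]. An instance is a family of nonempty subsets of $\{1,\dots,m\}$, $m\ge2$. It asks for signs $\sigma_i\in\{\pm1\}$ such that every member of the family contains both signs.

Let $H$ be the union of disjoint three-element sets $H_i^+$ and $H_i^-$, $1\le i\le m$. Add the following nodes:

- (a) for each $i$ and each pair in $H_i^+\times H_i^-$, a node adjacent to that pair;
- (b) for each $i$, a node adjacent to one element of each of $H_i^+,H_{i+1}^+,H_{i+1}^-$, with indices modulo $m$;
- (c) for each member $S$ of the family, a node adjacent to one element of $H_i^+$ for every $i\in S$.

Finally, add a node $w_0$ adjacent to all of $H$ and to a new leaf $h_0$. Let $V_I=V_O$ consist of $w_0$ and the nodes (a)–(c). Then
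$$X=\begin{bmatrix}D_1&F\\F^\top&D_2\end{bmatrix},\qquad F=\begin{bmatrix}Y&0\\f^\top&a\end{bmatrix},$$
where $D_1,D_2$ are diagonal, and the last row and column of $F$ belong to $w_0$ and $h_0$.

We claim that a splitting exists if and only if some admissible $Y$ has a nonzero kernel vector $\xi$. Given $\xi$, rows (a) force it to have a constant sign $\sigma_i\in\{0,\pm1\}$ on $H_i^+$ and sign $-\sigma_i$ on $H_i^-$. By rows (b), $\sigma_{i+1}=0$ implies $\sigma_i=0$, so no $\sigma_i$ vanishes. By rows (c), $\sigma$ is a splitting. Conversely, given a splitting, put $\xi=\pm\sigma_i$ on $H_i^\pm$. Every row meets both signs, so its positive entries can be chosen to annihilate $\xi$.

Suppose a splitting exists. Choose such $Y,\xi$ and take $D_1=D_2=0$. Replace $f$ by $f+t\xi$ for small $t\neq0$, and adjust $a>0$ to preserve $\|f\|^2+a^2$. This preserves $FF^\top$, and hence the transfer matrix $(sI-FF^\top/s)^{-1}$. The network is not identifiable.

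Suppose no splitting exists. The Markov parameters of orders one, two and three determine $D_1$, $FF^\top$ and $FD_2F^\top$ in turn. For $h\in H$, its three neighbours of type (a) pairwise share only $h$. Thus $YY^\top$ gives the pairwise products of their three weights to $h$, and hence the weights themselves. Each neighbour of $h$ of type (b) or (c) shares only $h$ with one of these three nodes, so its weight is determined too.

Hence $Y$ is known, and it has full column rank. Now $Yf$ determines $f$, and $\|f\|^2+a^2$ determines $a$. Since $F$ has full column rank, $FD_2F^\top$ determines $D_2$. The network is identifiable. ∎

## V. Identifiability for sparse networks

This section bounds the number of nodes that Theorem 3 requires in graphs with few short cycles.

### A. Quartets and graphs of large girth

A *$T$-quartet* for an edge $uv$ consists of walks $A,B$ starting at $u$ and $A',B'$ starting at $v$. We require that $A,A'$ end in $V_I$, that $B,B'$ end in $V_O$, and that
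$$A^{-1}(uv)B',\qquad A'^{-1}(vu)B,\qquad A^{-1}B,\qquad A'^{-1}B' \tag{3}$$
are $T$-isolated. Call $uv$ *resolved* if the list implies $\gamma_{uv}=0$ and $\theta_u+\theta_v=0$.

**Lemma 6.** If $T$ contains every node incident with a white link, then R4 resolves every edge that has a $T$-quartet.

*Proof.* Add the equations for the first two walks in (3), and subtract those for the last two. This leaves $2\gamma_{uv}=0$ and $\theta_u+\theta_v=0$. ∎

**Theorem 7.** Let $G$ have minimum degree $\delta\ge3$ and girth $g\ge8$. Put $\mu=(\delta-1)^{\lfloor g/4\rfloor-2}$. Then $(G;W;W)$ is identifiable for some $W$ with $|W|\le n(1+\ln(3\mu))/\mu$.

*Proof.* Let $r=\lfloor g/4\rfloor-1$. Since $4r+3<g$, all reduced walks of length at most $2r+1$ are $V$-isolated.

Choose three edges at each node. For each choice, the reduced walks of length $r$ that leave the node along that edge have at least $\mu$ distinct ends. Select nodes independently with probability $\min\{1,\ln(3\mu)/\mu\}$, and add one node from each of these $3n$ sets of ends that is missed. The expected size of the resulting set $W$ satisfies the stated bound.

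With $V_I=V_O=W$, every edge has a $V$-quartet and is resolved. Since $\theta_w=0$ on $W$ and $G$ is connected, all loops are black too. ∎

### B. Random regular graphs

Fix $d\ge3$ and put $b=d-1$. Let $G$ be a uniformly random $d$-regular graph. We write *whp* for "with probability tending to one as $n\to\infty$ with $dn$ even".

**Theorem 8.** There is a constant $C=C(d)$ with the following property. If $p=p(n)$ and $q=q(n)$ satisfy
$$pq\ge Cn(\ln\ln n)^2,\qquad p,q\ge\ln^Cn,$$
then whp there are sets with $|V_I|\le p$ and $|V_O|\le q$ for which $(G;V_I;V_O)$ is identifiable. In particular, $O(\sqrt n\ln\ln n)$ inputs and outputs suffice.

The proof has two stages. Shortest paths resolve most edges. After that, much longer walks become isolated, and they resolve almost all remaining edges.

We use the pairing model, in which each node has $d$ points and the points are matched uniformly at random. Properties that hold whp there also hold whp for $G$ [13]. Let $\nu_\ell(u,z)$ count the reduced walks of length $\ell$ from $u$ to $z$.

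**Lemma 9.** There are constants $\alpha>0$ and $\lambda\in[1/b,1)$ such that whp:

1. at least $\alpha|S|$ edges leave every $S\subseteq V$ with $|S|\le n/2$;
2. $\sum_{u,z\in T}\nu_\ell(u,z)=O\bigl(b^\ell|T|(|T|/n+\lambda^\ell)\bigr)$ uniformly in $T$ and $\ell$;
3. $\nu_\ell(u,z)\le(1+b^\ell/n)\ln^{11}n$ for all $u,z,\ell$.

*Proof.* By Friedman's theorem [14], whp every adjacency eigenvalue $\mu$ other than the largest satisfies $|\mu|\le2\sqrt b+0.01<d$. This spectral gap gives part 1.

For $\ell\geq2$, the matrices $\nu_\ell$ satisfy $\nu_{\ell+1}=\nu_1\nu_\ell-b\nu_{\ell-1}$ (cf. [15]). For the above $\mu$, the roots of $\xi^2-\mu\xi+b$ have modulus uniformly below $b$. Thus $\nu_\ell$ has norm $O((\lambda b)^\ell)$ on the orthogonal complement of the constant vectors. This gives part 2.

For part 3, let $\ell_0=\lfloor\log_bn\rfloor$. Reveal by breadth-first search all edges at nodes within distance $\ell_0/2$ of $\{u,z\}$. There are $O(\sqrt n)$ steps, each hitting a discovered node with conditional probability $O(n^{-1/2})$. The probability of more than $\ln n$ hits is at most $(O(1)/\ln n)^{\ln n}=o(n^{-2})$. So whp, for all $u,z$, the revealed graph is a forest of depth $O(\ln n)$ together with at most $\ln n$ extra edges.

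A reduced walk from $u$ to $z$ of length $\ell\le\ell_0$ lies in this graph and follows forest paths between extra edges. It therefore visits only $u$, $z$, the ends of extra edges, and their ancestors. These are $O(\ln^2n)$ nodes.

Whp every ball of radius $\lfloor\frac15\log_bn\rfloor$ contains at most one cycle [16, Lemma 2.1]. In such a ball, at most two reduced walks have given ends and given length. Cutting our walk into six nearly equal pieces gives $\nu_\ell(u,z)=O(\ln^{10}n)$. For $\ell>\ell_0$, sum this bound over the $O(b^\ell/n)$ possible initial segments of length $\ell-\ell_0$. ∎

For $r,r'\ge1$, consider the reduced walks $z_0\cdots z_{r+r'}$ with $z_r=u$. Let $\beta_T(u;r,r')$ be the fraction of them that are not $T$-isolated. In the next two lemmas, $r$ and $r'$ may depend on $n$, and $L=r+r'$.

**Lemma 10.** For each $\eta>0$ there is $\varepsilon>0$ such that, if $b^L\le\varepsilon n$, then whp $\beta_V(u;r,r')\le\eta$ for all but $n^{2/3}$ nodes $u$.

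*Proof.* By symmetry, assume $r\le r'$. In the pairing model, specify a reduced walk $A$ of length $r$ by its first node $a$ and its successive choices of exit points. Consider its initial segments and its reduced continuations. For $0\le t\le L$, there are $m_t=b^{\max\{0,t-r\}}$ such walks of length $t$.

Explore breadth-first from $a$, in stages $t=0,\dots,L$. Initially the walk of length zero is *alive*. In stage $t$, call the unmatched points at the ends of alive walks *special*. Match these first, and then the other unmatched points at distance $t$ from $a$.

A step is a *collision* if it matches a special point to a discovered node, or another point to a node discovered from a special point in this stage. A collision kills each alive walk whose end is one of the two nodes joined, or discovered one of them in this stage. It kills at most two walks. The next segments or continuations of the surviving walks are alive in stage $t+1$.

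On a walk that survives stage $L$, no node has an edge within its own distance level, and every node other than $a$ has exactly one edge to the preceding level. A walk with the same ends and length at most $L+1$ never moves to a lower level. Tracing it backwards shows that it equals the surviving walk. Hence survivors are $V$-isolated.

If stage $t$ has $k_t$ collisions, the fraction of continuations that are not isolated is therefore at most
$$Z=2\sum_{t=0}^Lk_t/m_t.$$
For small $\varepsilon$, at least half the nodes remain undiscovered throughout. Stage $t$ has at most $dm_t$ special steps, each a collision with conditional probability $O(b^t/n)$. It has $O(b^t)$ other steps, each a collision with conditional probability $O(m_t/n)$. These constants depend only on $d$.

Thus $Z$ is stochastically dominated by a weighted sum of independent Bernoulli variables, with mean $O(\varepsilon)$ and variance
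$$O\Bigl(\sum_t\frac{b^t}{m_tn}\Bigr)=O(Lb^r/n)=O(n^{-1/2}\ln n).$$
Choose $\varepsilon$ so that the mean is at most $\eta/4$. By Chebyshev's inequality, $Z>\eta/2$ has probability $O(n^{-1/2}\ln n)$.

If $\beta_V(u;r,r')>\eta$, this event occurs for at least a fraction $\eta/2$ of the $db^{r-1}$ walks $A$ ending at $u$. The expected number of such nodes is thus $O(\sqrt n\ln n)$. Markov's inequality finishes the proof. ∎

The following lemma allows walks beyond that range, simultaneously for all small sets $T$.

**Lemma 11.** There is $c=c(d)$ with the following property. If $b^L\le n\ln^3n$ and $b^r,b^{r'}\le n/\ln^cn$, then whp every $T$ with $\ln^cn\le|T|\le n/\ln^cn$ satisfies
$$\sum_{u\in T}\beta_T(u;r,r')\le|T|/\ln n.$$

*Proof.* Let $h$ be the least integer with $\lambda^h\le\ln^{-19}n$. Choose $c$ so that $\ln^cn\ge b^{8h}$ for large $n$.

Exploring a ball of radius $3h$ takes $O(b^{3h})$ steps, so it finds a cycle with probability $O(b^{6h}/n)$. Whp at most $b^{7h}$ nodes have a cycle in this ball. They contribute at most $|T|b^{-h}\le|T|\ln^{-19}n$ to the sum. Let $u$ be any other node.

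Write a walk through $u$ as $P=A^{-1}B$, where $A,B$ start at $u$ and have lengths $r,r'$. If $P$ is not $T$-isolated, there is a walk $Q_1Q_2^{-1}\ne P$ with the same ends and length at most $L+1$, where $Q_1,Q_2$ end at some $z\in T$.

Let $W_1,W_2$ be the reductions of $AQ_1$ and $BQ_2$. Both run from $u$ to $z$. They are distinct, since otherwise $Q_1Q_2^{-1}$ would reduce to $P$. Let $\ell\le\ell'$ be their lengths in increasing order. By the choice of $u$, we have $\ell'>3h$.

Let $x_1$ be the length of the common initial segment of $A$ and $W_1$, and define $x_2$ from $B$ and $W_2$. Since $Q_1$ and $A^{-1}W_1$ have the same reduction, $|Q_1|\ge r+|W_1|-2x_1$. The analogous bound holds for $Q_2$. With $\rho=\max\{r,r'\}$, we obtain
$$\ell+\ell'\le2(x_1+x_2)+1\le2\min\{L,\ell+\rho\}+1. \tag{4}$$

For uniformly chosen $P$, prescribing the first $j_1$ steps of $A$ and $j_2$ steps of $B$ has probability at most $b^{-j_1-j_2}$. Hence, for fixed $W_1,W_2$, the first inequality in (4) holds with probability $O(Lb^{-(\ell+\ell')/2})$.

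Put $\pi_\ell(u)=b^{-\ell}\sum_{z\in T}\nu_\ell(u,z)$, so that $\pi_\ell(u)\le2$. Sum over $W_1,W_2$, counting the longer walk by Lemma 9(3). This gives
$$\beta_T(u;r,r')\le O(\ln^{12}n)\sum_{\ell,\ell'}\pi_\ell(u)\Bigl(b^{(\ell-\ell')/2}+\frac{b^{(\ell+\ell')/2}}n\Bigr).$$
The sum has $O(\ln^2n)$ terms, restricted by $\ell\le\ell'$, $\ell'>3h$ and the outer inequality in (4).

If $\ell<h$, the bracket is $O(b^{-h}+b^{h+\rho}/n)=O(\ln^{-19}n)$. If $\ell\ge h$, the bracket is $O(\ln^3n)$, while Lemma 9(2) gives $\sum_{u\in T}\pi_\ell(u)=O(|T|\ln^{-19}n)$. The total over $u\in T$ is therefore $O(|T|\ln^{-2}n)$. ∎

From now on, put $\eta=1/(12d^3)$.

**Lemma 12.** Let $uv$ be an edge of a $d$-regular graph, with $u,v\in T$ and $\beta_T(\,\cdot\,;r,r'+1)\le\eta$ at both ends. Make each node an input with probability at least $\kappa/b^{r-1}$ and an output with probability at least $\kappa/b^{r'-1}$, all independently. Then $uv$ has a $T$-quartet with probability at least $1-4e^{-\kappa/3}$.

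*Proof.* Fix two distinct edges at $u$, other than $uv$, as the first edges of $A$ and $B$. Do the same at $v$. Let $A,A'$ range over the corresponding reduced walks of length $r$, and $B,B'$ over those of length $r'$.

Each type of walk in (3) prescribes at most three edges next to its marked node, and isolation passes to subwalks. Each type therefore fails to be $T$-isolated for at most a fraction $d^3\eta=1/12$ of the choices.

Call $A$ *typical* if it gives an isolated walk with at least two thirds of the $B$ and at least two thirds of the $B'$. Define typical $A'$ likewise. By Markov's inequality, at least half of the $A$ and half of the $A'$ are typical. For typical $A,A'$, at least one third of the $B$ fit both, and so do at least one third of the $B'$.

Within each of these four families, the walks have distinct ends. Otherwise, exchanging two of them would contradict isolation, since $u,v\in T$. The inputs thus supply typical $A,A'$ except with probability $2e^{-\kappa/2}$. Given these, the outputs supply $B,B'$ except with probability $2e^{-\kappa/3}$. ∎

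*Proof of Theorem 8.* We may assume $p,q\le n$. Draw two independent samples. In each, a node becomes an input with probability $p/(4n)$ and, independently, an output with probability $q/(4n)$.

For a parameter $\kappa$, let $r,r'$ be the least integers with $b^{r-1}\ge4\kappa n/p$ and $b^{r'-1}\ge4\kappa n/q$. Then
$$b^{r+r'+1}\le16b^5\kappa^2n^2/(pq).$$
Use $\kappa=3(c+2)\ln\ln n$ for the first sample and $\kappa=6\ln n$ for the second. If $C\ge c+2$ is large enough, the lengths $(r,r'+1)$ satisfy the hypotheses of Lemma 10 in the first case and of Lemma 11 in the second. Fix a graph satisfying the conclusions of Lemmas 9–11.

Let $F_1$ be the set of edges without a $V$-quartet in the first sample. By Lemmas 10 and 12, its expected size is at most $dn^{2/3}+2dn\ln^{-c-2}n$. Hence whp $|F_1|\le n/\ln^{c+1}n$. All other edges are resolved by Lemma 6.

For $F\subseteq F_1$, Lemma 9(1) shows that the components of $G-F$ of size at most $n/2$ contain at most $2|F|/\alpha$ nodes in total. There is thus one larger component. Let $T(F)$ consist of the nodes outside it and the ends of edges in $F$. Then
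$$|T(F)|\le(2+2/\alpha)|F|\le n/\ln^cn.$$

Add one node $w$ of the large component of $G-F_1$ to both $V_I$ and $V_O$. If all edges outside $F\subseteq F_1$ are resolved, then $\theta_w=0$ propagates through the large component of $G-F$. In that case, $T(F)$ contains every node incident with a white link.

Now use the radii of the second sample. While $|T(F_j)|\ge\ln^cn$, let $F_{j+1}$ consist of the edges of $F_j$ having an end $u$ with $\beta_{T(F_j)}(u;r,r'+1)>\eta$. Lemma 11 gives
$$|F_{j+1}|\le\frac{d\,|T(F_j)|}{\eta\ln n}\le\frac{|F_j|}2.$$
The sequence therefore stops at some $F_J$ with $|T(F_J)|<\ln^cn$.

This sequence does not depend on the second sample. By Lemma 12 and a union bound, with probability $1-O(1/n)$ that sample provides a $T(F_j)$-quartet for every edge of $F_j\setminus F_{j+1}$ and every $j<J$. By Lemma 6 and induction on $j$, all edges outside $F_J$ are resolved.

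Finally, add $T(F_J)$ to both $V_I$ and $V_O$. Lemma 2 makes the remaining links black, so Theorem 3 gives identifiability. Whp the two samples contain at most $3p/4$ inputs and $3q/4$ outputs. We added at most $1+\ln^cn\le\min\{p,q\}/4$ nodes. ∎

**Remark 3.** On these graphs, whp every zero forcing set $U$ has size $\Omega(n)$. To see this for $|U|\le n/2$, stop forcing when $\lfloor n/2\rfloor$ nodes have been reached. Only the $|U|$ reached nodes that have not yet forced can have neighbours outside. Lemma 9(1) gives $d|U|\ge\alpha\lfloor n/2\rfloor$.

**Remark 4.** The proof of Theorem 8 uses only the first $O(\ln n)$ Markov parameters. If the first $k$ Markov parameters determine every $X\in\mathcal Q_p(G)$, invariance of domain gives $k|V_I||V_O|\ge n+|E|$. For data of logarithmic order, our bound on $pq$ is thus optimal up to a factor $O(\ln n\,(\ln\ln n)^2)$. This is not a lower bound for the full transfer matrix.

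## VI. Conclusions

For undirected networks with a known graph and positive edge weights, we have given a polynomial-time sufficient condition for identifiability that strictly extends the zero forcing theorem of [4]. For almost every regular graph of fixed degree at least three, it lowers the guaranteed number of instrumented nodes from linear to $O(\sqrt n\ln\ln n)$, and it allows inputs to be traded for outputs. An exact polynomial-time criterion would imply $\mathrm P=\mathrm{NP}$. We leave open whether the full transfer matrix can identify random regular networks, for all weights, from far fewer than $\sqrt n$ nodes.
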